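# Every Monotone Denoiser is the Conditional L1 Risk Minimizer of Exactly One Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

A denoiser trained with the L1 loss returns the posterior median. Under Gaussian noise, we prove that this function determines the prior in every dimension. In one dimension, every nondecreasing function is the posterior median of a prior, possibly improper, that is unique up to scale (Theorem 2.1). Both statements hold for any quantile. We then characterize the bounded-risk estimators of a normal mean that are admissible under absolute error (Theorem 2.2), as Brown did for squared error in 1971. We also show that every monotone shrinkage rule is admissible. This includes hard and soft thresholding, which are inadmissible under squared error.

## 1 Introduction

Xie et al. (2022) showed that an ideally trained supervised model minimizes the conditional risk at each input, and proposed studying the model through that minimizer. For Gaussian denoising with the L2 loss, the minimizer is given by Tweedie's formula $y+\nabla\log p(y)$, where $p$ is the density of the noisy data (Robbins, 1956). The formula shows that the trained model determines the prior. It also underlies Noise2Score (Kim and Ye, 2021) and the classification of admissible estimators (Brown, 1971).

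Image restoration models are often trained with the L1 loss instead. The minimizer is then the posterior median, which has no comparable formula. Does it still determine the prior? Which functions can it be? Which of them cannot be uniformly improved?

To our knowledge, only special cases have been settled. Barnes et al. (2024a) proved that a *linear* posterior median forces a Gaussian prior. Iwasa and Moritani (1997) and Kucerovsky et al. (2009) found priors for projections onto intervals and half-lines.

We answer these questions by fixing the model and treating conditional risk minimization as a system of equations for the prior. The equations say that a certain Markov chain carries equal flux in both directions across every point. This chain takes the place of Tweedie's formula.

There are three contributions: (1) one posterior quantile function determines the prior, with no smoothness, support or moment assumption; (2) monotonicity is the only restriction on a scalar posterior quantile; (3) a necessary and sufficient condition describes admissibility under absolute error among scalar estimators of bounded risk.

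Section 2 states the theorems and Section 3 applies them to two tasks. Sections 4 and 5 discuss earlier work and conclude. The proofs are in Appendix A.

## 2 Theory

### 2.1 Notation

The input is $Y=X+N$, where $N$ is standard Gaussian on $\mathbb R^d$ with density $\varphi$. A *prior* is a nonzero Borel measure $\pi$ such that
$$p(y)=\int\varphi(y-x)\,\pi(dx)<\infty\quad\text{for all }y.$$
It is *proper* if it is finite. The posterior is $P_y(dx)=\varphi(y-x)\pi(dx)/p(y)$, with expectation $\mathbb E_y$.

For $0<\tau<1$, a map $m$ is a *$\tau$-quantile denoiser* of $\pi$ if, for every $y$ and coordinate $i$,
$$P_y(X_i<m_i(y))\le\tau\le P_y(X_i\le m_i(y)).\tag{1}$$
These are the conditional risk minimizers of the pixel-wise pinball loss. The L1 loss corresponds to $\tau=1/2$.

For $d=1$, the risk of an estimator is $R(\delta,x)=\mathbb E|\delta(x+N)-x|$. It is *admissible on* $\Theta$ if no estimator has risk at most as large throughout $\Theta$ and smaller somewhere in $\Theta$. Table 1 compares the two losses.

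**Table 1.** Scalar Gaussian denoising.

| | L2 loss (classical) | L1 loss (this paper) |
|---|---|---|
| Trained model | posterior mean | posterior median |
| Determines the prior | yes | yes |
| Possible models | certain analytic functions | all nondecreasing functions |
| Thresholding | inadmissible | admissible |

### 2.2 Recovering the Prior from the Trained Model

**Theorem 2.1.** *Fix $0<\tau<1$.*

*(a) In any dimension, if one map satisfies (1) for two priors at almost every $y$, then the priors are proportional.*

*(b) A function $m:\mathbb R\to\mathbb R$ is a $\tau$-quantile denoiser of some prior if and only if it is nondecreasing.*

The proof is in Appendices A.1–A.4. The difficulty in (a) is that the chain need not be recurrent, so mass can enter from the ends of its state space. We show that this mass forgets its starting point on the way in.

#### 2.2.1 Linear denoisers

For $0<a<1$, the prior $\mathcal N(0,a/(1-a))$ has posterior median $ay$. By (a), no other probability prior does. This is the theorem of Barnes et al. (2024a).

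#### 2.2.2 Score functions and uncertainty

The proof shows that the values of $m_i$ on the line through $y$ in direction $i$ determine the posterior law of $X_i$ at $y$. An exact L1 denoiser therefore determines the score $\nabla\log p$, as well as the pixel-wise variance for which Xie et al. train a second network.

### 2.3 Trained Models That Cannot Be Improved

Let $d=1$ and $\tau=1/2$. Theorem 2.1 attaches to each nondecreasing $m$ a marginal density $p$, unique up to scale.

**Theorem 2.2.**

*(a) An estimator with bounded risk is admissible on $\mathbb R$ if and only if it agrees almost everywhere with a nondecreasing function whose marginal density satisfies*
$$\int_{-\infty}^0\frac{dy}{p(y)}=\int_0^\infty\frac{dy}{p(y)}=\infty.\tag{2}$$

*(b) Let $\Theta$ be a closed interval, bounded or not, and let $m:\mathbb R\to\Theta$ be nondecreasing. Suppose $m(y)\le y$ for all sufficiently large $y$ and $m(y)\ge y$ for all sufficiently negative $y$. Then $m$ is admissible on $\Theta$.*

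The proof is in Appendices A.5–A.7. Part (b) does not require bounded risk.

#### 2.3.1 Comparison with the L2 loss

Brown (1971) proved that a scalar posterior mean with bounded risk is admissible under squared error exactly when (2) holds. If $p'/p$ is bounded, the posterior mean and median both stay within a constant of $y$, by Tweedie's formula and (7) below. For such priors, the median is admissible under L1 loss exactly when the mean is admissible under L2 loss.

### 2.4 Summary

Theorem 2.1 identifies monotone scalar denoisers with priors. Theorem 2.2 decides from the prior whether a denoiser can be improved. Its second part can be checked directly on the denoiser, as we do next.

## 3 Two Denoising Tasks as Examples

### 3.1 Thresholding of Sparse Signals

Hard thresholding $y\mathbf 1\{|y|>\lambda\}$ and soft thresholding $\operatorname{sign}(y)(|y|-\lambda)_+$ satisfy Theorem 2.2(b), as do firm thresholding and the nonnegative garrote. All are admissible in one dimension. Soft thresholding has a stronger property.

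**Corollary 3.1.** *For every $\lambda>0$ and every $d$, coordinatewise soft thresholding is the posterior median of a proper prior. It is admissible on $\mathbb R^d$ for the loss $\|\delta-x\|_1$.*

The proof is in Appendix A.8. Under squared error, admissible estimators are posterior means and hence analytic (Sacks, 1963; Brown, 1971), which excludes all these rules.

### 3.2 Estimation of a Nonnegative Signal

On $\Theta=[0,\infty)$, the maximum likelihood estimator is $\max(y,0)$. Kucerovsky et al. (2009) proved that it is the posterior median of an improper prior. Theorem 2.1 shows that this prior is unique up to scale, and Theorem 2.2(b) shows that the estimator is admissible on $\Theta$. For a compact interval, Theorem 2.2(b) recovers the admissibility result of Iwasa and Moritani (1997).

## 4 Related Works

The closest work on uniqueness is Barnes et al. (2024a), with its multivariate extension (2024b). Both concern linear estimators. For Poisson noise, Barnes et al. (2025) construct priors with prescribed posterior medians.

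Karlin and Rubin (1956) proved that monotone procedures form an essentially complete class, and we repeat their rearrangement in Appendix A.7. They and Karlin (1957) also studied when monotone procedures with finitely many actions are Bayes. The step-function case of Theorem 2.1(b) belongs to that theory.

Fox and Rubin (1964) treated the admissibility of translation-equivariant quantile estimators. Farrell (1964) gave sufficient conditions for generalized Bayes location estimators. Brown (1979) developed a heuristic extension of the squared-error theory to other problems, and Section 2.3.1 is a rigorous result of that kind.

Our sufficiency proof adapts the boundary argument of Karlin (1958). Markov chains also appear in the admissibility theory of Eaton (1992), whose chain is built from the posterior. Ours is built from the estimator alone. The uniqueness proof uses the classical Doeblin minorization and Doob conditioning arguments.

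## 5 Conclusion

An exact L1 denoiser determines the prior under Gaussian noise, and in one dimension it can be any monotone function. This correspondence yields an exact admissibility criterion under absolute error. The criterion is proved for scalar estimators of bounded risk, and we do not obtain a rate for recovering the prior from an approximately trained model.

## A Proofs

Except where stated otherwise, $d=1$. Positive constants $c,C$ may change from line to line.

### A.1 Quantiles as balance equations

Put $\nu(dx)=e^{-x^2/2}\pi(dx)$ and $Z(y)=\int e^{xy}\nu(dx)$. Then $p=\varphi Z$ and $P_y(dx)=e^{xy}\nu(dx)/Z(y)$. The function $y\mapsto P_y(X\le t)$ is continuous, and it is strictly decreasing unless it is identically $0$ or $1$.

If (1) holds at $y<y'$ and $m(y')<m(y)$, then $t=m(y')$ satisfies $P_y(X\le t)\le\tau\le P_{y'}(X\le t)$, which is impossible. So quantile denoisers are nondecreasing. For the same reason, the quantile is unique except at countably many $y$.

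Quantiles form a closed interval and are preserved under weak limits. Hence a monotone function that satisfies (1) on a dense set satisfies it everywhere. We may therefore take $m$ right-continuous.

Let $I$ be the convex hull of $m(\mathbb R)$, with interior $I^\circ$. Define $\zeta(t)=\sup\{y:m(y)\le t\}$, which is finite on $I^\circ$.

**Lemma A.1.** *A nondecreasing $m$ is a $\tau$-quantile denoiser of $\pi$ if and only if $\pi$ is carried by $I$ and*
$$P_{\zeta(t)}(X\le t)=\tau\qquad(t\in I^\circ).\tag{3}$$

*Proof.* Assume (1). If $b>m(y)$ for all $y$, then $P_y(X<b)\ge\tau$ for all $y$. Letting $y\to\infty$ gives $\nu([b,\infty))=0$. The lower end is symmetric. Next, $P_y(X\le t)$ is at least $\tau$ for $y<\zeta(t)$ and at most $\tau$ for $y>\zeta(t)$. Continuity gives (3).

Conversely, if $t\in I^\circ$ and $t>m(y)$, then $y\le\zeta(t)$, so $P_y(X\le t)\ge\tau$. Let $t\downarrow m(y)$; the case $m(y)=\max I$ is immediate. The other half of (1) is symmetric. ∎

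A constant $m$ thus corresponds exactly to a point mass. For the rest of the proof of Theorem 2.1, assume $m$ is nonconstant. For $x\in I$, define
$$D_+(y,x)=\int_{-\infty}^y(m(z)-x)_+dz,\qquad D_-(y,x)=\int_y^\infty(x-m(z))_+dz.$$
Both are finite. With $D=D_++D_-$ and $\psi(y)=\int_0^ym$, we have $D(y,x)=D(0,x)+\psi(y)-xy$.

Define a Markov kernel $K$ on $I$ as follows. From state $x$, draw $\mathcal E\sim\mathrm{Exp}(1)$.

- With probability $1-\tau$, make an *upward flight*, landing at level $\Lambda=\sup\{y:D_+(y,x)\le\mathcal E\}$.
- With probability $\tau$, make a *downward flight*, landing at level $\Lambda=\inf\{y:D_-(y,x)\le\mathcal E\}$.

The new state is $m(\Lambda)$. If $\Lambda$ is infinite, which happens only at an endpoint of $I$, the state remains $x$. Using the same direction and the same $\mathcal E$ for two states preserves their order.

Let $\nu$ be carried by $I$, and put $\mu(dx)=e^{D(0,x)}\nu(dx)$. This measure is finite on compact subintervals of $I$. For $t\in I^\circ$ and $y=\zeta(t)$,
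$$\begin{aligned}\mu(dx)K(x,(t,\infty))&=(1-\tau)e^{xy-\psi(y)}\nu(dx),&&x\le t,\\ \mu(dx)K(x,(-\infty,t])&=\tau e^{xy-\psi(y)}\nu(dx),&&x>t.\end{aligned}\tag{4}$$
The total masses of these measures are the upward and downward *fluxes* across $t$. They are finite, and (3) says exactly that they are equal. The change in an interval's mass in one step is the net flux through its endpoints, so (3) implies $\mu K=\mu$.

### A.2 Proof of Theorem 2.1(b)

Necessity was shown above. Suppose first that $m$ takes finitely many values. On those values $K$ is irreducible, since each neighbouring value is reached with positive probability. Its stationary law $\mu$ has equal fluxes across every $t$. Thus $\nu=e^{-D(0,\cdot)}\mu$ satisfies (3).

For general $m$, choose nondecreasing right-continuous step functions $m_n\to m$ pointwise. Normalize the corresponding measures by $\nu_n(\mathbb R)=1$. By (1), the event $\{yX\le ym_n(y)\}$ has posterior probability at least $\min(\tau,1-\tau)$ at $y$. Therefore
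$$Z_n(y)\le\frac{e^{ym_n(y)}}{\min(\tau,1-\tau)}.$$
Each exponential moment is thus bounded uniformly in $n$. Along a subsequence, $\nu_n$ converges weakly to a probability measure $\nu$, all exponential moments converge, and all posteriors converge weakly. Condition (1) passes to the limit. ∎

### A.3 The chain forgets distant starting points

Fix $t_0\in I^\circ$. Put $y_0=\zeta(t_0)$, $I_-=I\cap(-\infty,t_0]$, $I_+=I\setminus I_-$ and $x_0=\inf I$.

For $x_0<a<t_0$, start the chain at $x\in I$ with $x\le a$. Condition on its first step exceeding $a$, and on its entering $I_+$ before it returns to $(-\infty,a]$. Let $\beta_a^x$ be the law of the last state before it enters $I_+$. Write $\|\cdot\|$ for the total variation norm.

**Lemma A.2.** *Suppose*
$$\int_{-\infty}^0(m(y)-x_0)\,dy=\infty,\tag{5}$$
*which includes the case $x_0=-\infty$. Then $\sup_{x,x'\le a}\|\beta_a^x-\beta_a^{x'}\|\to0$ as $a\downarrow x_0$.*

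*Proof.* By (5), $m$ never equals $x_0$, so $\zeta(a)\to-\infty$.

**Step 1: first passages.** For now, condition only on the first step, and kill the chain when it returns to $(-\infty,a]$. For $\zeta(a)<y\le y_0$, let $\xi_y$ be the starting state of the first upward flight that lands above level $y$. Then $\xi_y\le m(y)$. Given $\xi_y=\xi$ and the past, this flight satisfies
$$\Pr(\Lambda>z)=\exp\Big(-\int_y^z(m-\xi)\Big),\qquad z\ge y.$$
So $(\xi_y)$ is a killed Markov process indexed by $y$. The law $\beta_a^x$ is that of $\xi_{y_0}$ given survival.

Let $g_y(\xi)$ be the probability of surviving to $y_0$ given $\xi_y=\xi$. Let $g(x')$ be the probability that the chain started at $x'$ hits $I_+$ before $(-\infty,a]$, counting time zero. The order-preserving coupling shows that $g$ is nondecreasing.

Now $g_y(\xi)=\mathbb E\,g(m(\Lambda))$, and $\Lambda\ge y$ is stochastically increasing in $\xi$. For $\xi=m(y)$, it is the landing level of a fresh upward flight from $m(y)$. Consequently, for $\zeta(a)<y<y_0$,
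$$0<g(m(y))\le g_y(\xi)\le g_y(m(y))\le\frac{g(m(y))}{1-\tau}.\tag{6}$$

**Step 2: contraction.** Call $[y_1,y_2]$ a *$c$-gate* if the laws of $\xi_{y_2}$ given $\xi_{y_1}=\xi$, restricted to paths with only upward flights, dominate one measure of mass at least $c$ for all $\xi\in I$ with $\xi\le m(y_1)$. Such paths are never killed, so this property does not involve $a$.

Conditioning on survival multiplies the transition kernel by $g_{y_2}(\xi')/g_{y_1}(\xi)$. Since $g_{y_1}\le\sup g_{y_2}$, (6) shows that this factor is at least $1-\tau$. Each $c$-gate inside $(\zeta(a),y_0)$ therefore contracts total variation by the factor $1-(1-\tau)c$. It suffices to find $c$-gates with $y_2$ arbitrarily negative, for one fixed $c>0$.

**Step 3: gates when $\limsup_{y\to-\infty}|y|(m(y)-m(2y))>0$.** Call $(u,u+b]$ *heavy* if $b\,(m(u+b)-m(u))\ge\gamma$. For a suitable fixed $\gamma>0$ and arbitrarily negative $y$, one of the ten equal pieces of $(2y,y]$ is heavy.

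Given a heavy interval, split its concentric triple into six equal pieces. If one of them is heavy, move to it and repeat. All these intervals and their triples stay within $|y|/5$ of the first interval. Since $m$ is bounded there, the lengths of heavy intervals are bounded below, and the process stops. We obtain a heavy $(u,u+b]$ such that $y_1=u-b$ and $y_2=u+2b$ satisfy
$$m(y_2)-m(y_1)\le12\gamma/b,\qquad y_2\le4y/5.$$

Let $\xi_{y_1}=\xi$.

- If $\xi\ge m(y_1)-1/b$, the flight passes $u$ with probability at least $e^{-1-12\gamma}$.
- Otherwise it lands in $(y_1,u]$ with probability at least $1-e^{-1}$. The next flight is upward and passes $u$ with probability at least $(1-\tau)e^{-12\gamma}$.

In either case, $\xi_u\in[m(y_1)-1/b,\,m(u)]$ with probability bounded below in terms of $\gamma$ and $\tau$. From such a state, the landing density on $(u+b,y_2]$ is at least $(\gamma/b)e^{-2-24\gamma}$. The next flight is upward and passes $y_2$ with probability at least $(1-\tau)e^{-12\gamma}$. Hence the law of $\xi_{y_2}$ dominates $c(\gamma,\tau)$ times the image under $m$ of the uniform law on $(u+b,y_2]$.

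**Step 4: gates in the remaining case.** Now $|y|(m(y)-m(2y))\to0$. Summing over $y,2y,4y,\dots$ shows that $x_0$ is finite and $|y|(m(y)-x_0)\to0$. For very negative $y_2$, use (5) to choose $y_1$ with $\int_{y_1}^{y_2}(m-x_0)=2$. Then
$$\int_{y_1}^{y_2}(m-m(y_1))\ge2-|y_1|(m(y_1)-x_0)\ge1.$$
From any $\xi_{y_1}$, the landing density at $z\in(y_1,y_2]$ is at least $e^{-2}(m(z)-m(y_1))$. The next flight is upward and passes $y_2$ with probability at least $(1-\tau)e^{-2}$. This gives a gate with $c=(1-\tau)e^{-4}$. ∎

### A.4 Proof of Theorem 2.1(a)

First let $d=1$, and let $\pi,\tilde\pi$ share the denoiser $m$. Put $\nu_\pm=P_{y_0}(\cdot\mid I_\pm)$, define $\tilde\nu_\pm$ likewise, and set $\sigma_\pm=\nu_\pm-\tilde\nu_\pm$. Both posteriors at $y_0$ give $I_-$ mass $\tau$. It therefore suffices to prove $\sigma_+=\sigma_-=0$.

Scale $\mu$ so that each flux across $t_0$ is one. By (4), $\nu_-=\kappa\,\mu|_{I_-}$, where $\kappa(x)=K(x,I_+)$. Similarly, $\nu_+$ is the law of the starting state of a downward crossing.

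Assume (5), and let $W=(a,t_0]$. On $W$ the function $\kappa$ is bounded below. Thus $\mu(W)<\infty$, and the powers of the restricted kernel $K_W$ tend to zero. Iterating $\mu=\mu K$ gives
$$\mu|_W=\sum_{n\ge0}\big(\mu|_{I\setminus W}K\big)\big|_W\,K_W^n.$$
Multiply by $\kappa$, add $\kappa\,\mu|_{(-\infty,a]}$, and separate the mass coming from $I_+$ from the mass coming from $(-\infty,a]$. The result is
$$\nu_-=\nu_+H_a+(1-\nu_+H_a1)\,\beta_a.$$
Here $H_a(x,\cdot)$ is the subprobability law of the last state before the chain returns to $I_+$. For this law the chain starts at $x\in I_+$, is conditioned to step into $I_-$, and is killed on $(-\infty,a]$. The kernel $H_a$ does not depend on the prior. The probability measure $\beta_a$ is a mixture of the $\beta_a^x$, and its coefficient is forced because $\nu_-$ has mass one.

Let $\bar H_a=H_a+(1-H_a1)\beta_a$, which is a Markov kernel. Subtracting the corresponding identity for $\tilde\pi$ and applying Lemma A.2 gives
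$$\|\sigma_-\|\le\|\sigma_+\bar H_a\|+o(1)\qquad(a\downarrow x_0).$$
If (5) fails, $\kappa$ is bounded below on all of $I_-$. We then take $W=I_-$ and obtain the same inequality without killing or error term.

In both cases $\|\sigma_-\|\le\|\sigma_+\|$. The inequality is strict if $\sigma_+\ne0$. Indeed, from every $x\in I_+$, a downward crossing has positive landing density throughout $(y_0-1,y_0)$, and the next step returns to $I_+$ with positive probability. The positive and negative parts of $\sigma_+$ are both nonzero. Their images under $\bar H_a$ therefore dominate a common nonzero measure, which is independent of $a$ once $a$ is close to $x_0$.

The mirror-image argument gives $\|\sigma_+\|\le\|\sigma_-\|$. Hence both vanish.

For general $d$, fix $i$ and the other coordinates $y_{-i}$. The posterior of $X_i$ is the exponential tilt, by $y_i$, of the $i$th marginal of $e^{\langle x_{-i},y_{-i}\rangle}\nu(dx)$. For almost every $y_{-i}$, the scalar result makes these marginals proportional for the two priors. Thus $Z/\tilde Z$ does not depend on $y_i$, and continuity extends this to every $y_{-i}$. Since $i$ is arbitrary, $Z/\tilde Z$ is constant. Uniqueness of Laplace transforms finishes the proof. ∎

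### A.5 Estimates for the posterior median

From now on $\tau=1/2$, $m$ is nondecreasing, $\pi$ is its prior, and $s(y)=\mathbb E_y|X-m(y)|$. For all real $y,u$,
$$\tfrac12e^{u(m(y)-y)}\le\mathbb E_ye^{u(X-y)}=e^{u^2/2}\frac{p(y+u)}{p(y)}\le2e^{u(m(y+u)-y)}.\tag{7}$$
The lower bound uses $P_y(uX\ge um(y))\ge1/2$. The upper bound uses $P_{y+u}(uX\le um(y+u))\ge1/2$.

**Lemma A.3.**

*(i) If $m(y)-y$ is bounded on a half-line or on $\mathbb R$, there is $L>0$ such that, on that set, $p(y')\le Ce^{L|y-y'|}p(y)$ and $c\le s(y)\le C$.*

*(ii) For $t\in I^\circ$, $\;|1-2P_y(X\le t)|\ge1-\exp\big(-\big|\int_{\zeta(t)}^ys\big|\big)$.*

*(iii) If $m(y)\le y$ for all large $y$, then $\sup_{t\ge0}\pi([t,t+1])<\infty$.*

*(iv) If $I=\mathbb R$, then for every $y$,*
$$\int\operatorname{sign}(y-z)\,\varphi(y-m(z))\,\frac{s(z)p(z)}{\varphi(z-m(z))}\,dz=0.$$

*Proof.* (i) Applying (7) with $|u|\le1$ bounds $s$ above, and iterating it gives the bound on $p$. Choose a fixed $u$ that moves into the half-line and satisfies $|m(y+u)-m(y)|\ge1$ for all $y$ in it. The event $F=\{|X-m(y)|\ge1\}$ has $P_{y+u}(F)\ge1/2$. By Cauchy–Schwarz and (7),
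$$\frac14\le P_y(F)\,\frac{\mathbb E_ye^{2u(X-y)}}{(\mathbb E_ye^{u(X-y)})^2}\le CP_y(F)\le Cs(y).$$

(ii) For $y\ge\zeta(t)$, let $q(y)=P_y(X\le t)\le1/2$. Then $(\log q)'=\mathbb E_y[X\mid X\le t]-\mathbb E_yX$. This conditional mean is at most the mean of the lower half of the posterior, which is $\mathbb E_yX-s(y)$. Integrate from $q(\zeta(t))=1/2$. The case $y<\zeta(t)$ is symmetric.

(iii) Let $\bar\Phi$ be the Gaussian tail function and $S(t)=\int\bar\Phi(|t-x|)\pi(dx)$. This function is finite and locally absolutely continuous, with $S'(t)=p(t)(2P_t(X>t)-1)$ almost everywhere. So $S$ is eventually nonincreasing. Finally, $\bar\Phi(1)\pi([t,t+1])\le S(t)$.

(iv) Starting from $\mu$, the landing level has density
$$v(z)=\tfrac12\int|m(z)-x|e^{-D(z,x)}\mu(dx)=\tfrac12e^{-\psi(z)}Z(z)s(z).$$
Since $\mu K=\mu$, the image of $v(z)dz$ under $m$ is $\mu$. Hence $v(z)dz$ is invariant for the chain of successive landing levels. Its net flux across level $y$ is
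$$\tfrac12\int\operatorname{sign}(y-z)e^{-D(y,m(z))}v(z)\,dz=\tfrac14e^{-\psi(y)}\int\operatorname{sign}(y-z)e^{(y-z)m(z)}Z(z)s(z)\,dz.$$
The integrals converge absolutely, because $\int e^{-D(y,x)}\mu(dx)=e^{-\psi(y)}Z(y)$. By invariance, the net flux does not depend on $y$. At $y=\zeta(t)$ it vanishes, by (3) and (4). The claim follows from
$$\frac{\varphi(y-m(z))\,p(z)}{\varphi(z-m(z))}=\varphi(y)e^{(y-z)m(z)}Z(z).\qquad∎$$

### A.6 Proof of sufficiency in Theorem 2.2(a), and of Theorem 2.2(b)

Since $m(x)$ is a median of $m(x+N)$, we have $R(m,x)\ge|m(x)-x|/2$. So bounded risk makes $m(y)-y$ bounded. In both parts, $|m(y)|\le C+|y|$ and $\pi$ is carried by $\Theta$, where $\Theta=\mathbb R$ in (a).

Suppose $R(\delta,\cdot)\le R(m,\cdot)$ on $\Theta$. Define
$$\Delta(y)=|\delta(y)-m(y)|,\qquad G(y)=\mathbb E_y\big(|X-\delta(y)|-|X-m(y)|\big).$$
Because $m$ minimizes the conditional risk, $G\ge0$. We will show that $G=0$ almost everywhere. Then $\delta=m$ almost everywhere, which proves admissibility.

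**Step 1: a boundary inequality.** Put
$$A(a,b)=\int_a^bpG,\qquad B(b)=p(b)\int\Delta(y)e^{-(y-b)^2/2}dy.$$
For $b\in\Theta$, the triangle inequality gives $\mathbb E\Delta(b+N)\le2R(m,b)$. Hence $B(b)\le Cp(b)R(m,b)$.

Let $a<b$ lie in $\Theta$. Integrate $|x-\delta(y)|-|x-m(y)|$ against $\varphi(y-x)\pi(dx)dy$. Over $\{a\le x\le b\}$ the integral is nonpositive, and over $\{a\le y\le b\}$ it equals $A(a,b)$. Both integrals converge absolutely.

The two regions differ only where $a$ or $b$ lies between $x$ and $y$. If $b$ does, then $\varphi(y-x)\le\varphi(b-x)e^{-(y-b)^2/2}$, and likewise for $a$. Therefore
$$A(a,b)\le B(a)+B(b).\tag{8}$$
If $\Theta$ is bounded below, the same argument allows $a=-\infty$ with $B(-\infty)=0$. The upper end is treated in the same way.

It now suffices to prove, when $\Theta$ is unbounded above, that
$$\liminf_{b\to\infty}\big(B(b)-\tfrac12A(0,b)\big)\le0.\tag{9}$$
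Indeed, (8), (9) and the mirror image of (9) force $A(-\infty,\infty)=0$.

**Step 2: (9) holds if $m(y)-y$ is bounded on $[0,\infty)$ and $\int_0^\infty1/p=\infty$.** Fix an integer $k_0\ge2$ in $\Theta$. All indices below are at least $k_0$. Put $p_k=p(k)$ and $\Delta_k=\int_k^{k+1}\Delta$. Then $\Delta_k\le CR(m,k)\le C$.

The value $G(y)$ is the integral of $|1-2P_y(X\le t)|$ over $t$ between $m(y)$ and $\delta(y)$. By Lemma A.3(i) and (ii), for $y\ge1$ the integrand is at least $c\min(1,|y-\zeta(t)|)$. It equals one for $t$ outside the closure of $I$.

For $\epsilon\le1$, the set $\{(y,t):k\le y\le k+1,\ |y-\zeta(t)|\le\epsilon\}$ has area at most $2\epsilon(m(k+3)-m(k-2))\le C_1\epsilon$. Take $C_1\ge\sup_k\Delta_k$ and $\epsilon=\Delta_k/(2C_1)$. This gives
$$A(k,k+1)\ge c\,p_k\Delta_k^2.$$

Define $U_n=\sup_kp_k\Delta_ke^{-(L+1)|k-n|}$. By Lemma A.3(i), $U_n$ is finite and $B(n)\le CU_n+o(1)$, where the last term accounts for $y<k_0$. If (9) fails, then for all large $n$,
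$$1+\sum_{k<n}p_k\Delta_k^2\le CU_n.$$
Let $S_n=1+\sum_{j<n}U_j^2/p_j$. Lemma A.3(i) gives $U_j^2/p_j\le C\sum_kp_k\Delta_k^2e^{-(L+2)|k-j|}$. Summing over $j$ and using $\Delta_k\le C$, we obtain
$$S_n\le1+C\sum_{k<n}p_k\Delta_k^2+C\sum_{k\ge n}p_k\Delta_ke^{-(L+2)(k-n)}\le CU_n.$$
Also $U_{n+1}\le e^{L+1}U_n$, so $S_{n+1}\le CU_n$. Therefore
$$\frac1{p_n}=\frac{S_{n+1}-S_n}{U_n^2}\le C\Big(\frac1{S_n}-\frac1{S_{n+1}}\Big).$$
Thus $\sum_n1/p_n<\infty$. By Lemma A.3(i), this contradicts $\int_0^\infty1/p=\infty$. We have proved (9), and with it sufficiency in (a).

**Step 3: shrinkage rules.** Under the hypotheses of (b), Lemma A.3(iii) and its mirror image give $\bar p=\sup p<\infty$. Put $\ell(y)=\sqrt{2\log(2\bar p/p(y))}$. The lower bound in (7), with $u=m(y)-y$, gives $|m(y)-y|\le\ell(y)$. For general $u$, it then gives
$$\ell(y+u)^2\le(\ell(y)+|u|)^2+2\log2.$$
Hence $R(m,b)\le\mathbb E\big(|N|+\ell(b+N)\big)\le\ell(b)+4$.

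If $\liminf_{b\to\infty}p(b)=0$, then $B(b)\le Cp(b)(\ell(b)+4)$ gives (9). Otherwise $\ell$ is bounded on $[0,\infty)$, and Step 2 applies. This proves (b). ∎

### A.7 Proof of necessity in Theorem 2.2(a)

**Step 1: monotonicity** (Karlin and Rubin, 1956). Let $\delta$ be admissible with bounded risk. Define $\zeta(t)\in[-\infty,\infty]$ by
$$\Pr(t+N>\zeta(t))=\Pr(\delta(t+N)>t).$$
The function $\mathbf 1\{y>\zeta(t)\}-\mathbf 1\{\delta(y)>t\}$ is nonpositive below $\zeta(t)$ and nonnegative above it. Its mean under $\mathcal N(t,1)$ is zero. By the monotone likelihood ratio property, its mean under $\mathcal N(x,1)$ has the sign of $x-t$, strictly unless the function vanishes almost everywhere.

For $t<t'$, it follows that
$$\Pr(t'+N>\zeta(t))\ge\Pr(\delta(t'+N)>t)\ge\Pr(t'+N>\zeta(t')).$$
So $\zeta$ is nondecreasing. The nondecreasing rule $m(y)=\sup\{t:\zeta(t)<y\}$ has risk
$$R(m,x)=\int_{t>x}\Pr(x+N>\zeta(t))\,dt+\int_{t<x}\Pr(x+N\le\zeta(t))\,dt,\tag{10}$$
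which is at most $R(\delta,x)$. In particular, $m$ is finite. Admissibility forces equality, so for almost every $t$ the two indicators agree almost everywhere. Hence $\delta=m$ almost everywhere.

Both $m(y)-y$ and $\zeta(t)-t$ are now bounded. By symmetry, it remains to show that $\int_0^\infty1/p<\infty$ makes $m$ inadmissible.

**Step 2: the prior of the inverse function.** Apply Theorem 2.1(b) to $\zeta$. Let $p^*$ and $s^*$ be the resulting marginal density and posterior absolute deviation. Set $h(t)=s^*(t)p^*(t)/\varphi(t-\zeta(t))$. Lemma A.3(i) and (iv) give
$$0<h(t)\le Ce^{C|t-x|}h(x),\qquad\int\operatorname{sign}(x-t)\varphi(\zeta(t)-x)h(t)\,dt=0.\tag{11}$$

We claim that $hp$ is bounded. Let $\Gamma(dx,dt)=\varphi(\zeta(t)-x)h(t)\,\pi(dx)\,dt$, and define
$$V(b)=\Gamma(x\le b<t)+\Gamma(t\le b<x).$$
This is finite, because $h(t)$ and $\pi([x,x+1])\le Cp(x)$ grow at most exponentially, while $\varphi(\zeta(t)-x)\le Ce^{-(t-x)^2/4}$.

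By (11) and (3), the function $\operatorname{sign}(x-t)$ has $\Gamma$-integral zero on each of the strips $\{a<x\le b\}$ and $\{a<t\le b\}$. Subtracting these two identities gives $V(a)=V(b)$. So $V$ is constant.

By (7), there is a fixed $r$ such that $P_y(|X-y|\le r)\ge1/2$ for all $y$. Taking $y=b-r$ gives $\pi([b-2r,b])\ge cp(b)$. Hence
$$V(b)\ge\Gamma\big([b-2r,b]\times(b,b+1]\big)\ge c\,h(b)p(b).$$
This proves the claim, and so $\int_0^\infty h<\infty$.

**Step 3: a better estimator.** Put $T(t)=\int_t^\infty h$ and $\eta=h/T$. By (11), $T\ge ch$, so $\eta=-(\log T)'$ is bounded. Consequently $\eta(t)\le Ce^{C|t-x|}\eta(x)$.

For $0<\epsilon\le1$, let $\zeta_\epsilon=\zeta+\epsilon\eta$ and
$$\delta_\epsilon(y)=m(y)-\operatorname{Leb}\{t:\zeta(t)<y\le\zeta_\epsilon(t)\}.$$
For almost every $y$,
$$\delta_\epsilon(y)-x=\int_{t>x}\mathbf 1\{y>\zeta_\epsilon(t)\}\,dt-\int_{t<x}\mathbf 1\{y\le\zeta_\epsilon(t)\}\,dt.$$
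This does not require $\zeta_\epsilon$ to be monotone. Bound the absolute value by the sum of the two integrals, and compare with (10). Taylor's theorem then gives
$$\begin{aligned}R(\delta_\epsilon,x)-R(m,x)&\le\int\operatorname{sign}(x-t)\int_{\zeta(t)}^{\zeta_\epsilon(t)}\varphi(z-x)\,dz\,dt\\&\le\epsilon\int\operatorname{sign}(x-t)\varphi(\zeta(t)-x)\eta(t)\,dt+C\epsilon^2\int\eta(t)^2e^{-(t-x)^2/4}dt.\end{aligned}$$
The last integral is at most $C\eta(x)^2$. Since $1/T$ is increasing, (11) shows that the integral multiplying $\epsilon$ equals
$$-\int\varphi(\zeta(t)-x)\,h(t)\,\Big|\frac1{T(t)}-\frac1{T(x)}\Big|\,dt.$$
For $t\in[x+1,x+2]$, we have $\varphi(\zeta(t)-x)\ge c$, $h(t)\ge ch(x)$ and
$$\frac1{T(t)}-\frac1{T(x)}=\int_x^t\frac h{T^2}\ge\frac{c\,h(x)}{T(x)^2}.$$
Therefore $R(\delta_\epsilon,x)-R(m,x)\le(-c\epsilon+C\epsilon^2)\eta(x)^2$, with constants independent of $x$. For small $\epsilon$ this is negative at every $x$, so $m$ is inadmissible. ∎

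### A.8 Proof of Corollary 3.1

Let $\pi$ be the prior of scalar soft thresholding $m$. The prior $e^{\lambda x}\pi(dx)$ has posterior median $m(y+\lambda)$, which equals $y$ for $y\ge0$. Lemma A.3(iii) gives $\pi([t,t+1])\le Ce^{-\lambda t}$ for $t\ge0$. The left tail is symmetric, so $\pi$ is proper.

Under $\pi^{\otimes d}$, the posterior median is coordinatewise soft thresholding, and it is unique almost everywhere. Its risk is bounded, so its Bayes risk is finite. Any estimator whose risk is nowhere larger must also minimize the conditional risk almost everywhere, and therefore coincides with it. ∎
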